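# The sample size needed by Dirichlet kernel density estimators on Hölder classes in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertin, Genest, Klutchnikoff and Ouimet showed that, in fixed dimension $d$, the Dirichlet kernel estimator attains the minimax $L^p$ rate on $\beta$-Hölder classes when $\beta\le2$ and $p<3$. It is shown here that this optimality is not uniform in $d$. For $\beta\in(0,1]$, $p\in[1,3)$ and normalized Hölder constants $\lambda\in[1,d^{\beta/2}]$, the maximal risk of the estimator with the best deterministic bandwidth is found for every sample size $n$ and every $d$, up to factors depending only on $\beta$ and $p$. Its ratio to the minimax risk has order $d^{\beta/2}$ as $n\to\infty$, and order $d^{3\beta/4}$ at the worst $n$. When $\lambda=d^{\beta/2}$ and $d\to\infty$, uniformly consistent estimation is possible if and only if $\ln n/\ln d\to\infty$. For nonnegative kernels the condition becomes $n^{1/d}\to\infty$, and for the Dirichlet kernel it becomes $n^{4/d}/d\to\infty$. One-sided bounds are also given for $\beta\in(1,2]$ and $p\le2$.

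## 1. Introduction

A composition with $D=d+1$ parts is a point of the simplex $\mathcal S_d=\{s\in[0,1]^d:\|s\|_1\le1\}$, whose last part is $s_D=1-\|s\|_1$. As the simplex has volume $1/d!$, dimensions are best compared by referring all densities and $L^p$ norms to the uniform probability measure $\mu$ on $\mathcal S_d$. Given a random sample $X_1,\dots,X_n$ with $\mu$-density $g$, the estimator of Aitchison and Lauder [1] with bandwidth $b\in(0,\infty)$ is then

$$
g_{n,b}(s)=\frac1n\sum_{j=1}^nK_b(s,X_j),\qquad
K_b(s,x)=\frac{\Gamma(1/b+D)}{d!\prod_{i=1}^D\Gamma(s_i/b+1)}\prod_{i=1}^Dx_i^{s_i/b}. \tag{1}
$$

For $\beta\in(0,1]$, let $\mathcal G$ be the set of $\mu$-densities such that $|g(s)-g(x)|\le\lambda\|s-x\|_1^\beta$ for all $s,x$. For $\beta\in(1,2]$, the same condition is imposed on each partial derivative instead, with exponent $\beta-1$. The maximal risk of an estimator $\hat g$ is

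$$
R_n(\hat g)=\sup_{g\in\mathcal G}\big(\mathsf E\|\hat g-g\|_p^p\big)^{1/p}.
$$

This is the setting of Bertin et al. [3] with $L=\lambda\,d!$, except that every risk has been multiplied by $(d!)^{1/p-1}$. Three quantities $r_n\le r_n^+\le r_n^{\rm Dir}$ will be compared:

- $r_n$ is the infimum of $R_n$ over all estimators;
- $r_n^+$ is its infimum over the estimators $n^{-1}\sum_jK(s,X_j)$, where $K\ge0$ is any deterministic measurable kernel, which may depend on all the parameters;
- $r_n^{\rm Dir}=\inf_{b>0}R_n(g_{n,b})$.

It is assumed throughout that

$$
1\le\lambda\le d^{\beta/2}. \tag{2}
$$

The upper endpoint is of particular interest. For $\beta\le1$ and $p\le4$, the estimator $\hat g\equiv1$, which ignores the data, turns out to have risk of order $\lambda d^{-\beta/2}$. Thus $d^{\beta/2}$ is the smallest order of $\lambda$ at which $\mathcal G$ does not shrink to the uniform density as $d\to\infty$. For $\beta=1$ and even $d$, this critical class contains $1+\sin\{\sqrt d\,\sum_{i\le d}(-1)^is_i\}$, which depends only on the contrast between two groups of parts.

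The basic asymptotic theory of (1) is due to Ouimet and Tolosana-Delgado [18]. Extending work of Bertin and Klutchnikoff [4] for $d=1$, Bertin et al. [3] proved that $\limsup_n r_n^{\rm Dir}/r_n<\infty$ for $\beta\le2$ and $p<3$, and for some pairs with $3\le p<4$. Ouimet [17] obtained parallel results for gamma kernels. These papers keep the dimension fixed, so they do not indicate how large the ratio is when there are many parts, or at what sample size the asymptotic regime begins.

Growing dimension has been studied on $\mathbb R^d$. McDonald [16] gave risk bounds over Nikol'skii classes, and Biroli and Mézard [5] described the pointwise fluctuations of convolution estimators when $\ln n$ is proportional to $d$. The correspondence between sample size $d^k$ and polynomials of degree $k$, which reappears below, is familiar from kernel regression on spheres [15]. None of these works covers the class $\mathcal G$ or the kernel (1).

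Section 2 bounds the minimax risk for all $n$ and $d$ when $\beta\le1$ and $p\le4$. Section 3 gives the exact orders of $r_n^+$ and $r_n^{\rm Dir}$ when $\beta\le1$ and $p<3$. Smoother densities are considered in Section 4, and Section 5 lists what remains open.

The notation $u\ll v$ means that $u\le Cv$ **for all $n,d\ge1$ and all $\lambda$ satisfying (2)**, subject to any stated restrictions, with $C$ depending only on $\beta$ and $p$. The same convention applies to $\gg$, $\asymp$, $\mathcal O$ and to constants denoted $C$. Lipschitz constants refer to the $\ell^1$ norm, $|\cdot|$ is the Euclidean norm, and

$$
h=n^{-1/(d+2\beta)},
$$

so that $h^\beta$ is the usual rate and $nh^d=h^{-2\beta}$.

## 2. Minimax result

The first result provides the benchmark. Let $k=k(n,d)$ be the smallest positive integer such that $\binom{d+k}{k}\ge n$.

**Proposition 1.** *Let $\beta\in(0,1]$ and $p\in[1,4]$, and assume (2).*

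*(i) If $n\ge2^d$, then $r_n\asymp\lambda(h/d)^\beta$.*

*(ii) If $n\le2^d$, then $\lambda\{dk\ln(2k)\}^{-\beta/2}\ll r_n\ll\lambda(dk)^{-\beta/2}$.*

The proof is in Appendix A.

**Remark 1.** The usual lower bound, based on bumps placed on a cubic grid, is not sharp in $d$, because most points of a cube are close to its boundary. A random partition is used instead in (i). In (ii), the alternatives are random trigonometric polynomials. Rescaling them until all their partial derivatives are small would lose a factor that grows with $d$. They are therefore projected onto the Lipschitz functions, and Lemma D1 shows that the projection moves them very little.

## 3. Non-minimaxity results

The next two results show that neither nonnegative kernels in general nor the Dirichlet kernel in particular can match Proposition 1 uniformly in the dimension.

**Proposition 2.** *Let $\beta\in(0,1]$ and $p\in[1,3)$, and assume (2). Then*

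$$
r_n^+\asymp\lambda\big(h/\sqrt d\,\big)^\beta .
$$

**Proposition 3.** *Let $\beta\in(0,1]$ and $p\in[1,3)$, and assume (2). Then*

$$
r_n^{\rm Dir}\asymp\lambda\,\min\Big(\frac1{\sqrt d},\ \frac h{\sqrt d}+h^2\Big)^{\beta}.
$$

The proofs are in Appendix B. The lower bounds are established for $p=1$, and hence hold for every $p\ge1$. The first consequence measures the ratio shown to be finite in Proposition 1 of [3].

**Corollary 1.** *Let $\beta\in(0,1]$ and $p\in[1,3)$, and assume (2). Then*

$$
\liminf_{n\to\infty}\frac{r_n^{\rm Dir}}{r_n}\asymp\limsup_{n\to\infty}\frac{r_n^{\rm Dir}}{r_n}\asymp d^{\beta/2},
\qquad
\sup_{n\ge1}\frac{r_n^{\rm Dir}}{r_n}\asymp d^{3\beta/4}.
$$

*Proof.* For $n\ge2^d$, the ratio has order $\min(\sqrt d/h,\ \sqrt d+dh)^\beta$. This tends to $d^{\beta/2}$ as $h\to0$. It is always $\ll d^{3\beta/4}$, and this order is reached at $n=\lceil(2d^{1/4})^{d+2\beta}\rceil$. For $n<2^d$, one has $r_n\ge r_{2^d}\gg\lambda d^{-\beta}$, so the ratio is $\ll d^{\beta/2}$. $\square$

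**Corollary 2.** *Let $\beta\in(0,1]$, $p\in[1,3)$ and $\lambda=d^{\beta/2}$. If $d\to\infty$ and $n=n(d)$, then*

$$
\begin{aligned}
r_n\to0&\iff \ln n/\ln d\to\infty,\\
r_n^+\to0&\iff n^{1/d}\to\infty,\\
r_n^{\rm Dir}\to0&\iff n^{4/d}/d\to\infty .
\end{aligned}
$$

*Proof.* Along a subsequence with $n\ge2^d$, both sides of the first equivalence hold. Along one with $n\le2^d$, $r_n\to0$ if and only if $k\to\infty$. This is the stated condition, because $n\le(d+1)^k$, while $n\le d^j$ with $j$ a fixed integer implies $k\le j+1$ for large $d$.

The second equivalence follows from $r_n^+\asymp h^\beta$. Finally, $r_n^{\rm Dir}\to0$ if and only if $dh^4\to0$, and $1/(dh^4)\asymp(n^{4/d}/d)^{d/(d+2\beta)}$. $\square$

**Remark 2.** The term $h^2$ in Proposition 3 comes from a defect noted in Section 5 of [3]: the estimator (1) does not integrate exactly to one. Equivalently, if $U\sim\mu$ and $\xi$ is drawn from $K_b(U,\cdot)$, then $\xi$ is not uniform. Each coordinate is only slightly distorted, but a Lipschitz function can add up the $D$ distortions. This produces a bias of order $bD$, on top of the usual $\sqrt b$. The proof of Proposition 2 shows that the extra term disappears when $g_{n,1/m}$ is replaced by its Bernstein polynomial of degree $m$, which does integrate to one.

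## 4. Densities of higher regularity

The loss of efficiency persists in the rest of the smoothness range covered by [3].

**Proposition 4.** *Let $\beta\in(1,2]$, $p\in[1,2]$ and $n\ge2^d$, and assume (2). Then*

$$
r_n\ll\lambda(h/d)^\beta,\qquad r_n^+\gg\lambda\big(h/\sqrt d\,\big)^\beta,\qquad r_n^{\rm Dir}\gg n^{-2/(d+4)} .
$$

*In particular, $r_n^+\gg d^{\beta/2}r_n$. If $\beta=2$ and $\lambda=1$, then $r_n^{\rm Dir}\gg d^2r_n$.*

The proof is in Appendix C.

## 5. Conclusion

For $\beta\le1$ and $p<3$, a small fixed error on the critical class $\lambda=d^{\beta/2}$ can be achieved with a number of observations that is polynomial in $d$. Nonnegative kernels need exponentially many, and the Dirichlet kernel needs $d^{d/4}$ up to exponential factors. The first gap is due to the use of an average of nonnegative kernels. The second can be removed by the correction in Remark 2.

Three questions remain open. The bounds in Proposition 1(ii) differ by the factor $\{\ln(2k)\}^{\beta/2}$. The bounds for $\beta>1$ are one-sided. Finally, the lower bounds for kernel estimators do not cover data-driven bandwidths.

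## Appendix A. Proof of Proposition 1

Some standard facts are needed here and later. Let $\beta\in(0,1]$, and call $u$ *$\beta$-Hölder* if $|u(s)-u(x)|\le\|s-x\|_1^\beta$. For $t>0$, put $u_t(s)=\inf_x\{u(x)+t^{\beta-1}\|s-x\|_1\}$. Since $y^\beta\le t^\beta+t^{\beta-1}y$ for $y\ge0$,

$$
u_t\text{ is }t^{\beta-1}\text{-Lipschitz and }\ 0\le u-u_t\le t^\beta. \tag{A.1}
$$

Let $\nu$ be a Dirichlet law whose parameters are at least 1 and sum to $A$. Let $\Pi_j$ be the orthogonal projection of $L^2(\nu)$ onto the polynomials of degree less than $j$, a space of dimension $M_j=\binom{d+j-1}{d}$. With the convention $\partial_D=0$, set

$$
\mathcal E(u)=\sum_{1\le i<l\le D}s_is_l(\partial_iu-\partial_lu)^2\le\max_i|\partial_iu|^2 .
$$

The Jacobi operator associated with the form $\int\mathcal E(u)\,d\nu$ has eigenvalue $j(j+A-1)$ on the orthogonal polynomials of degree $j$; see [13]. Hence, for polynomials, and by density for all Lipschitz functions,

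$$
\|u-\Pi_ju\|_{L^2(\nu)}^2\le\frac1{j(j+A-1)}\int\mathcal E(u)\,d\nu. \tag{A.2}
$$

If $v$ is centered and 1-Lipschitz, the case $j=1$ applied to $v$ and $v^2$ gives $\int v^4d\nu\le5/A^2$. Together with (A.1), this shows that every $\beta$-Hölder $u$ satisfies

$$
\Big\|u-\int u\,d\nu\Big\|_{L^4(\nu)}\ll A^{-\beta/2},\qquad
\|u-\Pi_ju\|_{L^2(\nu)}\le2\{j(j+A-1)\}^{-\beta/2}. \tag{A.3}
$$

Unless otherwise stated, $\nu=\mu$ and $A=D$. In particular, the estimator $\hat g\equiv1$ has risk $\ll\lambda d^{-\beta/2}$ for $p\le4$.

Every $g\in\mathcal G$ is at most $3\lambda$. Suppose that $\hat g$ has a kernel $K\ge0$ with $\int K(s,\cdot)\,d\mu=1$, and let $V(s)=\sup_xK(s,x)/n$. For $q\in[2,6]$, Rosenthal's inequality [20] gives

$$
\mathsf E|\hat g(s)-\mathsf E\hat g(s)|^q\ll\lambda^q\{V(s)^{q/2}+V(s)^{q-1}\}. \tag{A.4}
$$

### A.1. Derivation of the upper bounds

It is enough to treat $p=4$. Fix an integer $j\ge1$ and a real $t\ge\{j(j+d)\}^{-1/2}$, and put $\rho=t^\beta$.

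Let $\hat\pi$ be the unbiased orthogonal series estimator of $\Pi_jg$, so that $\mathsf E\|\hat\pi-\Pi_jg\|_2^2\le3\lambda M_j/n$. Let $\bar g$ be the estimator with kernel $h^{-d}\mathbf 1\{x\in(1-h)s+h\mathcal S_d\}$. Its bias is at most $\lambda(2h)^\beta$ and $V(s)=h^{2\beta}$, so (A.4) yields $\mathsf E\|\bar g-g\|_6^6\ll(\lambda h^\beta)^6$. Thus the criterion

$$
J(v)=\frac n{\lambda^2M_j}\|\Pi_jv-\hat\pi\|_2^2+\frac{\|v-\bar g\|_6^6}{(\lambda h^\beta)^6}
$$

satisfies $\mathsf EJ(g)\ll1$.

Fix a uniformly dense sequence in $\mathcal G$, and let $\hat g$ be its first element with $J(\hat g)\le\inf_{\mathcal G}J+1$. Then $u=(\hat g-g)/(2\lambda)$ is $\beta$-Hölder, and

$$
\mathsf E\|\Pi_ju\|_2^2\ll M_j/n,\qquad\mathsf E\|u\|_6^6\ll h^{6\beta}.
$$

Let $v=u_t$. By (A.1)–(A.3), one has $\|u-\Pi_ju\|_2\le2\rho$ and $\|v^3-\Pi_j(v^3)\|_2\le3\rho\|v\|_4^2$. Therefore

$$
\begin{aligned}
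\|v\|_4^4&=\langle v-u,v^3\rangle+\langle\Pi_ju,v^3\rangle+\langle u-\Pi_ju,\,v^3-\Pi_j(v^3)\rangle\\
&\le\rho\|v\|_4^3+\|\Pi_ju\|_2\|v\|_6^3+6\rho^2\|v\|_4^2 .
\end{aligned}
$$

Young's inequality gives $\|v\|_4^4\ll\rho^4+\|\Pi_ju\|_2\|v\|_6^3$. Taking expectations and using the Cauchy–Schwarz inequality, one finds

$$
(r_n/\lambda)^4\ll\rho^4+(M_j/n)^{1/2}(\rho+h^\beta)^3. \tag{A.5}
$$

*Case $n\ge2^d$.* Here $h\le2^{-1/5}$, and this remains true for all $\beta\le2$. Recall that $\binom{d+l}d\le\Psi(l/d)^d$, where $\Psi(x)=(1+x)(1+1/x)^x$. As $\Psi(0+)=1$ and $\Psi(x)\le e(1+x)$, one has $\Psi(x)\le1.1+Cx$. Hence, for a small absolute constant $\varepsilon>0$,

$$
j=\lceil\varepsilon d/h\rceil\quad\Longrightarrow\quad M_j/n\le(1.1h+C\varepsilon)^dh^{2\beta}\le0.99^d\,h^{2\beta}. \tag{A.6}
$$

With $t=h/(\varepsilon d)$, inequality (A.5) gives $r_n\ll\lambda(h/d)^\beta$.

*Case $n\le2^d$.* Here $k\le d$. If $k<16$, the constant estimator suffices. Otherwise take $j=\lfloor k/2\rfloor$ and $t=(jd)^{-1/2}$. Since $M_k<n$ and $M_{i+1}/M_i=1+d/i$,

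$$
n/M_j\ge(1+d/k)^{k/2}\ge(1+d/16)^8 .
$$

The last term in (A.5) is then $\ll d^{-4}\le\rho^4$, which gives $r_n\ll\lambda(dk)^{-\beta/2}$.

### A.2. Derivation of the lower bounds

Both bounds follow from the next lemma. Its proof uses the relative entropy argument of Russo and Zou [21].

**Lemma A1.** *Let $e_j$ be finitely many measurable functions on $\mathcal S_d$ with $\sum_je_j^2\le1$, and let $q_\omega=\sum_j\omega_je_j$, where the $\omega_j$ are independent random signs. For each $\omega$, let $u_\omega:\mathcal S_d\to[-1,1]$ be $(1/\delta)$-Lipschitz, where $\delta\le d^{-1/2}$. Suppose that, for some $\eta\le1/100$,*

$$
\sup_{|v|\le1}\sum_j\langle v,e_j\rangle^2\le\eta,\qquad n\lambda^2\delta^{2\beta}\eta\le2,\qquad\mathsf E\langle u_\omega,q_\omega\rangle\ge0.3 .
$$

*Then $r_n\gg\lambda\delta^\beta$.*

*Proof.* Put $a=\lambda\delta^\beta/40\le1/40$ and $v_\omega=u_\omega-\int u_\omega\,d\mu$. Then $g_\omega=1+av_\omega\in\mathcal G$. Since $\mathsf E|\int q_\omega\,d\mu|\le\sqrt\eta$, one has $\mathsf E\langle v_\omega,q_\omega\rangle\ge0.2$.

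Draw $\omega$, and then a sample from $g_\omega$. Given an estimator $\hat g$, let $\hat v$ be $(\hat g-1)/a$ truncated to $[-2,2]$. Consider the reference law under which the sample is uniform and independent of $\omega$. Under that law, $\langle\hat v,q_\omega\rangle$ is sub-Gaussian with variance factor $4\eta$. The true joint law has relative entropy at most $na^2$ with respect to it. The transportation lemma [6, Lemma 4.18] thus gives

$$
\mathsf E\langle\hat v,q_\omega\rangle\le(2\cdot4\eta\cdot na^2)^{1/2}\le0.1 .
$$

Consequently,

$$
0.1\le\mathsf E\langle v_\omega-\hat v,q_\omega\rangle\le(\mathsf E\|v_\omega-\hat v\|_2^2)^{1/2}\le(4\,\mathsf E\|v_\omega-\hat v\|_1)^{1/2},
$$

and so $\mathsf E\|\hat g-g_\omega\|_1\ge a/400$. $\square$

*Lower bound in (i).* The argument is valid for every $n$, and uses the random ball partition familiar from metric embeddings [7]. Put $\varrho=h/200$ and $\delta=\varrho/(4d)$. Draw $z_1,z_2,\dots$ independently and uniformly in $[-1,2]^d$. Assign each $s\in\mathcal S_d$ to the first $z_j$ such that $\|s-z_j\|_1\le\varrho$. Almost surely, this gives finitely many nonempty cells $C_j$, with

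$$
\mu(C_j)\le(2\varrho)^d\le h^d/100=:\eta .
$$

Call $s$ *protected* if all points of $\mathcal S_d$ within $\ell^1$ distance $\delta$ of $s$ lie in its cell. This happens whenever the first $z_j$ within distance $\varrho+\delta$ of $s$ is within distance $\varrho-\delta$. That event has probability $\{(\varrho-\delta)/(\varrho+\delta)\}^d\ge1/2$. One can therefore fix a partition whose protected points have measure at least $1/2$. Set

$$
e_j=\mathbf 1_{C_j},\qquad u_\omega(s)=\sum_j\omega_j\min\{1,\operatorname{dist}_{\ell^1}(s,\mathcal S_d\setminus C_j)/\delta\}.
$$

By convexity of $\mathcal S_d$, the function $u_\omega$ is $(1/\delta)$-Lipschitz. Moreover, $\langle u_\omega,q_\omega\rangle\ge1/2$, $\sum_j\mu(C_j)^2\le\eta$ and $\lambda\delta^\beta\le h^\beta$. Lemma A1 gives $r_n\gg\lambda(h/d)^\beta$.

*Lower bound in (ii).* If $k>d/200$, the preceding bound suffices, because $h\ge1/2$. Assume that $k\le d/200$, and put $m=\lfloor d/2\rfloor$ and $N=\binom m{2k}$. Then

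$$
N\ge\{d/(6k)\}^{2k}\ge(2ed/k)^k\ge\max(n,200).
$$

Define $y(s)=(e^{-Ds_1},\dots,e^{-Ds_m})$. This map is $D$-Lipschitz. Under $\mu$, its density on $[0,1]^m$ is at most 2, by the following computation in the style of Diaconis and Freedman [12]. With $l=d-m\ge D/3$, the supremum of the density is

$$
\max_{0\le x\le D}\frac{d!}{l!\,D^m}\Big(1-\frac xD\Big)^le^x=\frac{D!\,e^D}{D^D}\cdot\frac{l^le^{-l}}{l!}\le\frac{e\sqrt D}{\sqrt{2\pi l}}\le2 .
$$

Consider the $2N$ functions

$$
N^{-1/2}\cos\Big(2\pi\sum_{i\in I}y_i\Big),\qquad N^{-1/2}\sin\Big(2\pi\sum_{i\in I}y_i\Big),
$$

where $I$ ranges over the subsets of $\{1,\dots,m\}$ of size $2k$. Their squares sum to 1, and they are orthogonal on $[0,1]^m$ with squared norm $1/(2N)$. Let the $e_j$ be their compositions with $y$. By the density bound and Bessel's inequality, the first condition of Lemma A1 holds with $\eta=2/N$. The second then holds for every $\delta\le d^{-1/2}$.

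Write $q_\omega=P_\omega\circ y$. At each point, $\partial_iP_\omega$ is a sum of random signs with variance $\sigma^2=8\pi^2k/m$. By Hoeffding's inequality,

$$
\mathsf E\sum_{i=1}^m\int_{[0,1]^m}(|\partial_iP_\omega|-t)_+^2\le4m\sigma^2e^{-t^2/(2\sigma^2)}=32\pi^2k\,e^{-t^2/(2\sigma^2)} .
$$

Choose $t$ so that the right-hand side equals $10^{-4}$. Then $t\asymp\{k\ln(2k)/d\}^{1/2}$ and $t\ge d^{-1/2}$. Lemma D1 and the density bound supply $t$-Lipschitz functions $G_\omega$ such that $\mathsf E\|G_\omega\circ y-q_\omega\|_2^2\le2\cdot10^{-4}$.

Let $u_\omega$ be $G_\omega\circ y$ truncated to $[-1,1]$. At each point, $\mathsf Eq_\omega^2=1$ and $\mathsf Eq_\omega^4\le3$, so $\mathsf E|q_\omega|\ge1/\sqrt3$. As $\min(|x|,x^2)\ge|x|-1/4$,

$$
\mathsf E\langle u_\omega,q_\omega\rangle\ge\mathsf E\int\min(|q_\omega|,q_\omega^2)\,d\mu-(2\cdot10^{-4})^{1/2}\ge0.3 .
$$

Lemma A1 with $\delta=1/(tD)$ completes the proof of Proposition 1. $\square$

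## Appendix B. Proof of Propositions 2 and 3

For a kernel $K\ge0$, write

$$
Tu(s)=\int K(s,x)u(x)\,\mu(dx),\qquad Q(ds,dx)=K(s,x)\,\mu(ds)\,\mu(dx).
$$

The measure of a Euclidean ball of radius $\varrho$ is at most

$$
d!\,(2\pi e/d)^{d/2}\varrho^d\le(5\varrho\sqrt d\,)^d. \tag{B.1}
$$

**Lemma B1.** *Let $\beta\in(0,2]$, and suppose that the estimator with kernel $K\ge0$ has maximal $L^1$ risk at most $R\in(0,\infty)$.*

*(a) Let $\delta>0$, and let $\phi$ be 1-Lipschitz, and also linear if $\beta>1$. Then*

$$
\Big|\int e^{\mathrm i\{\phi(x)-\phi(s)\}/\delta}\,dQ-1\Big|\le\frac{18R}{\min(1,\lambda\delta^\beta)} .
$$

*(b) If $R\le1/144$ and $\lambda\delta^\beta=144R$, then $Q(|x-s|\le3\delta)\ge1/2$.*

*(c) If $Q\{|x-s|\le h/(80\sqrt d)\}\ge1/2$, then the $L^1$ risk at $g\equiv1$ is $\gg\min(1,\lambda h^\beta)$.*

For the Dirichlet kernel, put $\kappa=bD$ and $\theta=\kappa/(1+\kappa)$, and let $(U,\xi)$ have law $Q$. Thus $U\sim\mu$, and given $U=s$, the vector $\xi$ is Dirichlet with parameters $s_i/b+1$. Denote the conditional expectation by $\mathsf E_s$. Then $\mathsf E_s\xi_i=(1-\theta)s_i+\theta/D$, and the conditional variances of the $D$ parts sum to at most $b$. As $\|s_i\|_4^2\le5/D^2$, it follows that, for $\kappa\le1$,

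$$
\Big\|\sum_{i=1}^D\mathsf E_s(\xi_i-s_i)^2\Big\|_2\le b+\kappa^2\Big\|\sum_{i=1}^Ds_i^2\Big\|_2\le6b. \tag{B.2}
$$

**Lemma B2.** *Let $K=K_b$ with $\kappa\le1$.*

*(a) Every 1-Lipschitz function $u$ satisfies $\|Tu-u\|_4\ll\sqrt b+\kappa$.*

*(b) There are an absolute constant $C_0$ and a 1-Lipschitz function $\phi$ such that, if $\kappa\ge C_0/D$, then $Y=\phi(\xi)-\phi(U)$ satisfies $|\mathsf EY|\gg\kappa$ and $\mathsf EY^2\ll\kappa^2$.*

*(c) If $1/b$ is an integer, then $\sup_xK_b(s,x)\le C^d\kappa^{-d/2}\prod_{i=1}^D\{D(s_i+b)\}^{-1/2}$.*

### B.1. The upper bounds, assuming Lemma B2

One may take $p\in[2,3)$. As $b\to\infty$, the kernel $K_b$ tends to 1 boundedly and almost everywhere. Hence

$$
r_n^+\le r_n^{\rm Dir}\le R_n(1)\ll\lambda d^{-\beta/2}. \tag{B.3}
$$

For $\gamma\in\{p/4,(p-1)/2\}\subset(0,1)$, Stirling's formula gives

$$
\int\prod_{i=1}^D(Ds_i)^{-\gamma}\,d\mu=\frac{\Gamma(D)\,\Gamma(1-\gamma)^D}{D^{\gamma D}\,\Gamma\{(1-\gamma)D\}}\le C^d. \tag{B.4}
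$$

Let $Z=g_{n,b}-\mathsf Eg_{n,b}$. By (A.4), Lemma B2(c) and (B.4), there is a constant $C_1$ such that, when $1/b$ is an integer and $\kappa\le1$,

$$
\mathsf E\|Z\|_p^p\ll\lambda^p(v^{p/2}+v^{p-1}),\qquad v=C_1^d\kappa^{-d/2}/n. \tag{B.5}
$$

If $2C_1h>1$, both upper bounds follow from (B.3). Otherwise take $m=\lfloor D/(2C_1h)^2\rfloor\ge D$ and $b=1/m$. Then $\kappa\asymp h^2$ and $v\le2^{-d}h^{2\beta}$, so that

$$
(\mathsf E\|Z\|_p^p)^{1/p}\ll\lambda\big(h/\sqrt d\,\big)^\beta .
$$

Lemma B2(a), combined with (A.1) for $t=\sqrt b+\kappa$, gives

$$
\|Tg-g\|_4\ll\lambda(\sqrt b+\kappa)^\beta\ll\lambda\big(h/\sqrt d+h^2\big)^\beta .
$$

With (B.3), this proves the upper bound in Proposition 3.

For Proposition 2, keep the same $m$ and consider

$$
\tilde g(s)=\sum_{\alpha_1+\dots+\alpha_D=m}\frac{m!}{\alpha_1!\cdots\alpha_D!}\,s_1^{\alpha_1}\cdots s_D^{\alpha_D}\;g_{n,1/m}(\alpha/m).
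$$

This estimator has a nonnegative kernel, namely that of the Bernstein–Durrmeyer operator [11], which was used in density estimation by Ciesielski [10].

Let $U\sim\mu$ and, given $U$, let $\alpha$ be multinomial with parameters $m$ and $U$. Given $\alpha$, the vector $U$ then has density $K_b(\alpha/m,\cdot)$. The mean of $\tilde g$, evaluated at $U$, is therefore $\mathsf E[\mathsf E\{g(U)\mid\alpha\}\mid U]$. By Jensen's inequality and (A.3), applied conditionally on $\alpha$, the $L^4$ norm of the bias is at most

$$
\big[\mathsf E\,|g(U)-\mathsf E\{g(U)\mid\alpha\}|^4\big]^{1/4}\ll\lambda m^{-\beta/2}\ll\lambda\big(h/\sqrt d\,\big)^\beta .
$$

Jensen's inequality also gives $\mathsf E\|\tilde g-\mathsf E\tilde g\|_p^p\le\mathsf E|Z(\alpha/m)|^p$, with $\alpha$ independent of the sample. Now $\alpha_i/m+b\ge\mathsf E(U_i\mid\alpha)$, and the map $x\mapsto\prod_ix_i^{-\gamma}$ is convex. Hence

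$$
\mathsf E\prod_{i=1}^D\{D(\alpha_i/m+b)\}^{-\gamma}\le\mathsf E\prod_{i=1}^D(DU_i)^{-\gamma}.
$$

Thus the bound (B.5) holds for $\tilde g$ as well, which proves the upper bound in Proposition 2.

### B.2. The lower bounds, assuming Lemmas B1 and B2

Let $K\ge0$ have maximal $L^1$ risk at most $R$, and define $\delta$ by $\lambda\delta^\beta=144R$. By Lemma B1(b)–(c), either $R>1/144$, or $3\delta>h/(80\sqrt d)$, or $R\gg\min(1,\lambda h^\beta)$. In view of (2), each alternative implies

$$
R\gg\lambda\big(h/\sqrt d\,\big)^\beta. \tag{B.6}
$$

This holds for all $\beta\in(0,2]$ and completes the proof of Proposition 2.

Given (B.6), Proposition 3 will follow once it is shown that $R\gg\lambda\min(d^{-1/2},h^2)^\beta$ when $K=K_b$. One may assume that $R\le1/144$. There are four cases.

*Case 1: $\kappa\le10^{-5}h^2$.* By (B.2) and Markov's inequality, the hypothesis of Lemma B1(c) holds. Its conclusion is stronger than required.

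*Case 2: $\kappa\ge1$.* Lemma C3 of [3] states, in the present normalization, that $K_b\le\prod_{i=1}^d(1/b+i)/d!$. Here this is at most $\binom{2d+1}d\le4^d$. Lemma B1(b) and (B.1) give $1/2\le(60\,\delta\sqrt d)^d$, whence $R\gg\lambda d^{-\beta/2}$.

*Case 3: $10^{-5}h^2<\kappa<C_0/D$.* Then $h^2\ll h/\sqrt d$, and (B.6) suffices.

*Case 4: $\max(10^{-5}h^2,C_0/D)\le\kappa\le1$.* Take $Y$ from Lemma B2(b) and put $\delta'=\mathsf EY^2/|\mathsf EY|$, so that $\delta'\ge|\mathsf EY|\gg\kappa$. As $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$,

$$
|\mathsf Ee^{\mathrm iY/\delta'}-1|\ge\frac{|\mathsf EY|}{\delta'}-\frac{\mathsf EY^2}{2\delta'^2}=\frac{(\mathsf EY)^2}{2\,\mathsf EY^2}\gg1 .
$$

Lemma B1(a) now gives $R\gg\min(1,\lambda\kappa^\beta)\gg\min(1,\lambda h^{2\beta})$, which suffices by (2). $\square$

### B.3. Proof of Lemma B1

**Part (a).** Let $a=\min(1,\lambda\delta^\beta)/4$, and let $u$ be $a\cos(\phi/\delta)$ or $a\sin(\phi/\delta)$. Both $1$ and $1+u-\int u\,d\mu$ belong to $\mathcal G$. The $L^1$ norm of the bias is at most $R$ at each of them, so $\|Tu-u\|_1\le9R/4$ by linearity. Hence $\|(T-I)e^{\mathrm i\phi/\delta}\|_1\le9R/(2a)$. Multiplying by $e^{-\mathrm i\phi(s)/\delta}$ and integrating gives the claim.

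**Part (b).** Apply (a) to $\phi(s)=w^\top s$, and average over $w$ uniform in $[-1,1]^d$. This gives

$$
\int\chi\{(x-s)/\delta\}\,dQ\ge7/8,\qquad\chi(z)=\prod_{i=1}^d\frac{\sin z_i}{z_i}.
$$

The inequality $1/\sin^2y\ge1/y^2+1/3$ implies $|\chi(z)|\le(1+|z|^2/3)^{-1/2}$. Thus $\chi(z)\le\frac12+\frac12\mathbf 1(|z|\le3)$. As $Q$ has total mass at most $1+R$, one gets $Q(|x-s|\le3\delta)\ge3/4-R\ge1/2$.

**Part (c).** Let $g\equiv1$, let $R_0$ be the $L^1$ risk at this density, and put $\varepsilon=(h/2)^d/8$. Fix $s$ such that $M_0=\int K(s,\cdot)\,d\mu$ is finite, as it is for almost every $s$. By (B.1), the ball of radius $h/(80\sqrt d)$ about $s$ lies in a set $B$ with $\mu(B)=\varepsilon$.

Let $M=\int_BK(s,\cdot)\,d\mu$, and let $N$ be the number of observations in $B$. Then

$$
\mathsf E\{\hat g(s)\mid N\}-M_0=\frac{(N-n\varepsilon)(M-\varepsilon M_0)}{v},\qquad v=n\varepsilon(1-\varepsilon).
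$$

The variable $N$ has variance $v$ and fourth central moment at most $v+3v^2$. By Hölder's inequality, $\mathsf E|N-n\varepsilon|\ge v/\sqrt{1+3v}$. Since $\mathsf E|\hat g(s)-M_0|\le2\,\mathsf E|\hat g(s)-1|$, it follows that

$$
M\le\varepsilon M_0+2\sqrt{1+3n\varepsilon}\ \mathsf E|\hat g(s)-1| .
$$

Integration in $s$ gives $1/2\le(1+R_0)/8+2R_0\sqrt{1+3n\varepsilon}$. Finally, $n\varepsilon=2^{-d}h^{-2\beta}/8$ and $\lambda\le d\ll2^{d/2}$, so $R_0\gg\min(1,\lambda h^\beta)$. $\square$

### B.4. Proof of Lemma B2

**Part (a).** The Dirichlet kernel will be coupled with a rotation-invariant step on a sphere, to which the rotation argument of Maurey and Pisier [19] applies. By extension and mollification, one may assume that $u$ is smooth.

Let $\zeta$ be uniform on the unit sphere of $\mathbb C^D=\mathbb R^{2D}$, so that $(|\zeta_1|^2,\dots,|\zeta_d|^2)\sim\mu$. The function $F(z)=u(|z_1|^2,\dots,|z_d|^2)$ satisfies $|F(z)-F(z')|\le2|z-z'|$ on the sphere. Put $W=\zeta+\sqrt b\,G/2$, where $G$ is an independent standard Gaussian vector in $\mathbb R^{2D}$. Then

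$$
W/|W|=\zeta\cos\Theta+\zeta'\sin\Theta,
$$

where $(\zeta,\zeta')$ is a uniform orthonormal pair, independent of $\Theta$, and $0\le\Theta\le\pi|W-\zeta|$. In particular, $\mathsf E\Theta^4\ll(bD)^2$.

Rotating the pair by a fixed angle $t$ preserves its law. The derivative of $F(\zeta\cos t+\zeta'\sin t)$ is therefore distributed as $\nabla F(\zeta)^\top\zeta'$, whose fourth moment is $\ll D^{-2}$. Integrating over $t\in[0,\Theta]$ gives

$$
\mathsf E|F(W/|W|)-F(\zeta)|^4\ll b^2. \tag{B.7}
$$

Now condition on $\zeta$ and put $s_i=|\zeta_i|^2$. With $N_i$ the component of $G_i$ along $\zeta_i$, the $N_i$ are independent standard normal variables, and

$$
|W_i|^2=s_i+\sqrt{bs_i}\,N_i+b|G_i|^2/4 .
$$

A gamma variable $H$ of shape $a$ satisfies $\mathsf E\{(H-a)f(H)\}=\mathsf E\{Hf'(H)\}$. The solution of Stein's equation for a 1-Lipschitz test function has derivative bounded by 1 [8, Lemma 2.4]. Hence the $W_1$ distance between the law of $(H-a)/\sqrt a$ and the standard normal law is at most $\mathsf E|H/a-1|\le a^{-1/2}$.

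By quantile coupling, there are thus independent gamma variables $H_i$ of shapes $a_i=s_i/b+1$ such that $\mathsf E|H_i-a_i-\sqrt{a_i}N_i|\le1$. As $\sqrt{a_i}-\sqrt{a_i-1}\le1$,

$$
\sum_{i=1}^D\mathsf E\big|bH_i-|W_i|^2\big|\le4bD=4\kappa .
$$

The vector $(H_i/\sum_lH_l)_i$ has the conditional law of $\xi$ given $U=s$. For nonzero nonnegative vectors $v$ and $w$, the normalized vectors $v/\|v\|_1$ and $w/\|w\|_1$ are at $\ell^1$ distance at most $2\min(1,\|v-w\|_1/\|v\|_1)$. Moreover, $\mathsf P(b\sum_lH_l<1/2)\le8b$ by Chebyshev's inequality. Therefore

$$
\big|Tu(s)-\mathsf E\{F(W/|W|)\mid\zeta\}\big|\le16\kappa+16b .
$$

Together with (B.7) and Jensen's inequality, this proves (a).

**Part (b).** Take

$$
\phi(s)=\frac1D\sum_{i=1}^D(1-s_i)^D .
$$

This function is 1-Lipschitz, because $\partial_i\phi=(1-s_D)^d-(1-s_i)^d$. By symmetry,

$$
\mathsf E\phi(U)=\frac d{d+D}=\frac12+\mathcal O(1/D),\qquad\mathsf E\phi(\xi)=\mathsf E(1-\xi_1)^D .
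$$

Put $A=1/b+D$ and $a=s_1/b+1$. The moment formula for the beta distribution gives

$$
\mathsf E_s(1-\xi_1)^D=\prod_{j=0}^{D-1}\Big(1-\frac a{A+j}\Big).
$$

Each ratio $a/(A+j)$ lies in $[0,1]$ and is at most $s_1+b$. Since $D/A=\theta$, the sum of the terms $1/(A+j)$ differs from $\ln(1+\theta)$ by at most $b$. Using $|1-x-e^{-x}|\le x^2/2$, one sees that the product differs from $(1+\theta)^{-a}$ by at most $D(s_1+b)^2+s_1+b$. As $b\le1/D$, this error has mean $\mathcal O(1/D)$. Hence

$$
\mathsf E\phi(\xi)=\frac{\mathsf Ee^{-\tau DU_1}}{1+\theta}+\mathcal O(1/D),\qquad\tau=\frac{\ln(1+\theta)}\kappa\in(0,1).
$$

The survival function of $DU_1$ is $(1-y/D)_+^d$. Both it and $e^{-y}$ have integral 1 on $[0,\infty)$, and both dominate $(1-y/D)_+^D$, whose integral is $D/(D+1)$. They are thus within $2/D$ of each other in $L^1$, and $\mathsf Ee^{-\tau DU_1}=1/(1+\tau)+\mathcal O(1/D)$.

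Since $\ln(1+\theta)\ge\theta-\theta^2/2$ and $\kappa/2\le\theta\le1/2$,

$$
(1+\theta)(1+\tau)=1+\theta+(1-\theta^2)\frac{\ln(1+\theta)}\theta\ge2+\frac{\theta(1-\theta)^2}2\ge2+\frac\kappa{16}.
$$

It follows that $\mathsf EY\le-\kappa/66+\mathcal O(1/D)$. This is at most $-\kappa/100$ when $\kappa\ge C_0/D$ and $C_0\ge1$ is large enough.

It remains to bound the second moment. By (A.2), the conditional variance of $Y$ given $U$ is at most $b\le\kappa^2$. By Taylor's formula,

$$
|\mathsf E_sY|\le\sum_{i=1}^D|\mathsf E_s\xi_i-s_i|+\frac D2\sum_{i=1}^D\mathsf E_s(\xi_i-s_i)^2 .
$$

In view of (B.2), the right-hand side has $L^2$ norm at most $5\kappa$. Thus $\mathsf EY^2\le26\kappa^2$.

**Part (c).** Put $m=1/b\ge D$. The maximum of $K_b(s,\cdot)$ is attained at $x=s$. One has $\Gamma(m+D)\le e\sqrt m\,(m/e)^m(2m)^d$, and $\Gamma(y+1)\ge\frac12\sqrt{y+1}\,(y/e)^y$ for all $y\ge0$. Substitution in (1) gives

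$$
K_b(s,s)\le\frac{e\,2^D\sqrt m\,(2m)^d}{d!}\prod_{i=1}^D(ms_i+1)^{-1/2}.
$$

The claim follows from $ms_i+1=D(s_i+b)/\kappa$, $m=D/\kappa$ and $d!\ge(d/e)^d$. $\square$

## Appendix C. Proof of Proposition 4

The bound on $r_n^+$ is (B.6).

For $r_n^{\rm Dir}$, put $h_2=n^{-1/(d+4)}$. Suppose first that $\kappa\le10^{-5}h_2^2$. Case 1 of Section B.2 involves only the uniform density, so it may be applied with $\beta=2$, and it shows that the risk is $\gg h_2^2$. If instead $\kappa>10^{-5}h_2^2$, consider the affine density $g(s)=Ds_1$, which belongs to $\mathcal G$. Its bias $\theta(1-Ds_1)$ has $L^1$ norm $2\theta(1-1/D)^D\ge\theta/2\gg h_2^2$.

To bound $r_n$, fix $g\in\mathcal G$, take $j$ as in (A.6), and put $w=g-\Pi_{j+1}g$. For $i<l$, let $\partial=\partial_i-\partial_l$, and let $\nu$ be the Dirichlet law proportional to $s_is_l\,\mu$. For every polynomial $P$ of degree less than $j$, integration by parts gives the classical relation

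$$
\int(\partial w)\,P\,s_is_l\,d\mu=-\int w\,\partial(s_is_lP)\,d\mu=0 .
$$

Thus $\partial w$ is the residual of $\partial g$ after projection in $L^2(\nu)$ onto these polynomials. As $\partial g/(2\lambda)$ is $(\beta-1)$-Hölder, (A.3) gives $\|\partial w\|_{L^2(\nu)}\ll\lambda j^{1-\beta}$. Using (A.2) and $\sum_{i<l}s_is_l\le1$, one obtains

$$
\|w\|_2\ll\lambda j^{-\beta}\ll\lambda(h/d)^\beta .
$$

Next, $g$ is within $2\lambda$ of its first-order Taylor polynomial at any interior point. It is therefore dominated by a nonnegative affine function with mean at most $5\lambda$, and hence $g\le5\lambda D$. By (A.6) and the inequality $M_{j+1}\le DM_j$, the orthogonal series estimator of $\Pi_{j+1}g$ has integrated variance at most

$$
5\lambda D^2\,0.99^d\,h^{2\beta}\ll\lambda^2(h/d)^{2\beta}.
$$

This proves the bound on $r_n$. $\square$

## Appendix D. A bound on the distance to the Lipschitz functions

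The following inequality does not depend on the dimension. It is in the spirit of results on Lipschitz testing [2] and of the directed Poincaré inequality for monotone functions [14]. The sign argument in its proof is a discrete form of one used in second-order elliptic regularity [9].

**Lemma D1.** *For every $P\in C^1([0,1]^m)$ and $t>0$, there is a $t$-Lipschitz function $G$ on $[0,1]^m$ such that*

$$
\int(P-G)^2\le\sum_{i=1}^m\int(|\partial_iP|-t)_+^2 .
$$

*Proof.* Work first on the grid $\{1/M,2/M,\dots,1\}^m$, giving each point weight $M^{-m}$. With $\mathbf e_i$ the $i$th basis vector, define $\nabla_iG(y)=M\{G(y+\mathbf e_i/M)-G(y)\}$ at the points with $y_i<1$. Let $\nabla_i^*$ be the adjoint operator.

For $\Lambda>0$, put $\Phi(x)=\Lambda(|x|-t)_+^2/2$, and let $G$ minimize

$$
\tfrac12\|P-G\|^2+\sum_i\langle\Phi(\nabla_iG),1\rangle .
$$

With $v_i=\Phi'(\nabla_iG)$, the first-order condition is $P-G=\sum_i\nabla_i^*v_i$.

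Operators acting on different coordinates commute, so for $i\ne j$,

$$
\langle\nabla_i^*v_i,\nabla_j^*v_j\rangle=\langle\nabla_jv_i,\nabla_iv_j\rangle .
$$

Because $\Phi'$ is nondecreasing, both $\nabla_jv_i$ and $\nabla_iv_j$ are, at each point, nonnegative multiples of $\nabla_i\nabla_jG$. The inner product is therefore nonnegative.

Along each line in direction $i$, the values of $-v_i$ are partial sums of $\nabla_i^*v_i/M$. The Cauchy–Schwarz inequality then gives $\|v_i\|\le\|\nabla_i^*v_i\|$. Consequently,

$$
\sum_i\|v_i\|^2\le\sum_i\|\nabla_i^*v_i\|^2\le\|P-G\|^2 .
$$

Wherever $v_i\neq0$, it has the sign of $\nabla_iG$, and $|\nabla_iG|>t$. Hence

$$
\|P-G\|^2=\sum_i\langle\nabla_iP-\nabla_iG,v_i\rangle\le\sum_i\big\langle(|\nabla_iP|-t)_+,|v_i|\big\rangle .
$$

The last two displays and the Cauchy–Schwarz inequality yield

$$
\|P-G\|^2\le\sum_i\|(|\nabla_iP|-t)_+\|^2. \tag{D.1}
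$$

The minimum of the criterion is at most $\|P\|^2/2$. As $\Lambda\to\infty$, the minimizers therefore have a limit point that satisfies (D.1) and $|\nabla_iG|\le t$ for all $i$. This function is $t$-Lipschitz on the grid, and so it extends to a $t$-Lipschitz function $G_M$ on the cube.

By (D.1) and the Lipschitz bound, the functions $G_M$ are uniformly bounded. The Arzelà–Ascoli theorem gives a uniformly convergent subsequence as $M\to\infty$. Along it, both sides of (D.1) converge to the corresponding integrals. $\square$
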